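# A short proof of the Rösch–Wachsmuth a-posteriori estimate for state and control constrained optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an elliptic optimal control problem with pointwise control and state constraints on a convex polytope, under a Slater condition. We give a short proof, with explicit constants, that the error estimator of Rösch and Wachsmuth is reliable. The argument is a single application of the law of cosines. Their bound for the control error is obtained unchanged. Their bound for the maximum norm of the state error needs one more term in general: we prove it with this term and show by an example that the term cannot be omitted. Their localized estimate and their convergence theorem are also proved, under the original hypotheses.

**Mathematics Subject Classification** Primary 65N15; Secondary 49M25 · 65N30

## 1 Introduction

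This note concerns the minimization of

$$J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2 \tag{1.1}$$

subject to

$$-\Delta y+y=u \ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.2}$$

and

$$u\in U_{ad}:=\{v\in L^2(\Omega): u_a\le v\le u_b\text{ a.e.}\},\qquad y_a\le y\le y_b\ \text{ in }\bar\Omega. \tag{1.3}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the maximum norm. The following hypotheses are in force throughout.

**Assumption 1** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron with boundary $\Gamma$. The data satisfy $\alpha>0$, $y_d\in L^2(\Omega)$ and $y_a,y_b\in C(\bar\Omega)$, and $u_a<u_b$ are real numbers.

Let $(\bar y,\bar u)$ be the solution and $(y_h,u_h)$ a finite element approximation. Early a-posteriori estimators for state constrained problems, such as those in [1,6,7], involve unknown continuous quantities. Rösch and Wachsmuth [14] found an estimator $E_h$, recalled in (3.4) below, that needs only the discrete solution, the data and a Slater point with margin $\tau$. Their main result [14, Theorem 3.14] asserts that

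$$\|u_h-\bar u\|^2+\|y_h-\bar y\|_\infty^2\le c\,\alpha^{-1}E_h,\qquad c=c(\Omega,\tau). \tag{1.4}$$

A different estimator, which also accounts for regularization, was later derived by Rösch, Siebert and Steinig [13]. For $E_h$ itself we know of no proof other than the original one.

In Theorem 3.3 we prove, with an explicit constant $c_0=c_0(\Omega,\tau)$, that

$$\alpha\|u_h-\bar u\|^2+\|y_h-\bar y\|^2\le c_0E_h .$$

This contains the control estimate in (1.4), which is the part that the argument in [14] treats. It also gives all of (1.4) once $2\varepsilon_h^2$ is added on the right, where $\varepsilon_h$ is the maximum norm error in the state equation, a quantity that already occurs in $E_h$. This correction is necessary, because **(1.4) is false in the stated generality** (Proposition 5.1). The inequality does hold as printed if a state constraint is active at $\bar y$ and $\varepsilon_h\le1$ (Corollary 3.5). The localized form [14, Theorem 3.18] needs no extra term, since its weight absorbs the correction.

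Let us describe the simplification. Both proofs involve three points: the solution $\bar z$, the discrete solution $z_h$, and a feasible point $\tilde z$ near $z_h$. The adjoint residual is naturally tested with $\tilde z-\bar z$, and the control residual with $z_h-\bar z$. In [14] the cost functional is expanded about $\tilde z$, and all residuals are expressed through $\tilde z-\bar z$, which creates cross terms (Lemma 3.10 there). A quadratic inequality is then solved, and the result is carried back to $z_h$ (Lemma 3.13 and the proof of Theorem 3.14 there). We use instead that $\bar z$ is a metric projection. The law of cosines then supplies the squares of *both* distances, and each absorbs its own residual. The expansion, the cross terms, the quadratic inequality and the return to $z_h$ all disappear. In the convergence theorem, dominated convergence replaces the separate estimates on ten subsets of $\Omega$ in [14, Lemma 4.2].

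The tools are not new. Our two preparatory lemmas contain ideas from [14], and we prove them in full. Moving towards a Slater point is a classical device, see Robinson [12] and, for a-priori estimates, Meyer [9]. Three-point identities are familiar from the hypercircle method [11] and from proximal algorithms [2]. For problems without pointwise state constraints, Mali [8] and Clason, Kaltenbacher and Wachsmuth [4] use the quadratic structure to bound the distance from a feasible pair to the solution.

Section 2 fixes the setting, and Sect. 3 contains the error estimates. Convergence of the estimator is treated in Sect. 4 and the counterexample in Sect. 5.

## 2 Optimality condition and discretization

### 2.1 The continuous problem

Let $V=H^2(\Omega)\cap H_0^1(\Omega)$ carry the $H^2$-norm, and put $A=-\Delta+I$ and $a(y,v)=(\nabla y,\nabla v)+(y,v)$. Since $\Omega$ is convex, $A:V\to L^2(\Omega)$ is an isomorphism [5]. Since $n\le3$, the space $V$ embeds compactly into $C(\bar\Omega)$. Thus $S=A^{-1}$ satisfies

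$$\|Su\|_{H^2(\Omega)}\le C_0\|u\|,\qquad \|Su\|_\infty\le C_1\|u\|, \tag{2.1}$$

with constants depending only on $\Omega$. As in [14], a Slater point is assumed throughout.

**Assumption 2** There are $\hat u\in U_{ad}$ and $\tau>0$ such that $\hat y=S\hat u$ satisfies $y_a+\tau\le\hat y\le y_b-\tau$.

For pairs $z=(y,u)$ in $L^2(\Omega)\times L^2(\Omega)$ we use the inner product and norm

$$(z,z')_\alpha=(y,y')+\alpha(u,u'),\qquad |z|^2=(z,z)_\alpha .$$

Accents and indices carry over to pairs, so that $\hat z=(\hat y,\hat u)$, $z_h=(y_h,u_h)$, and so on. With $z_d=(y_d,0)$ we have $J(z)=\frac12|z-z_d|^2$. The set $K$ of pairs satisfying (1.2)–(1.3) is closed, convex and nonempty. Hence the unique solution $\bar z$ is the projection of $z_d$ onto $K$, and

$$(\bar z-z_d,\,z-\bar z)_\alpha\ge0\qquad\forall z\in K. \tag{2.2}$$

### 2.2 The discrete problem

Let $\mathcal T_h$ belong to a shape regular family of conforming meshes of $\Omega$. Let $V_h\subset H^1_0(\Omega)$ be the Lagrange finite element space of degree $l\ge1$. The control space $U_h$ consists of piecewise constant or piecewise linear functions, or equals $L^2(\Omega)$. The discrete problem is to minimize $J$ over $V_h\times(U_h\cap U_{ad})$ subject to

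$$a(y_h,v_h)=(u_h,v_h)\qquad\forall v_h\in V_h \tag{2.3}$$

and to the state constraints at the nodes.

We suppose that a solution $(y_h,u_h)$ is given, together with an adjoint state $p_h\in V_h$ and multipliers $\mu_{a,h},\mu_{b,h}\in M(\Omega)=C(\bar\Omega)^*$ supported in the nodes. With the abbreviations

$$\mu_h=\mu_{a,h}-\mu_{b,h},\qquad g_h=\alpha u_h+p_h,$$

the discrete optimality system reads

$$a(v_h,p_h)=(y_h-y_d,v_h)-\langle\mu_h,v_h\rangle\qquad\forall v_h\in V_h, \tag{2.4}$$

$$\mu_{i,h}\ge0,\qquad\langle\mu_{i,h},y_h-y_i\rangle=0,\qquad i\in\{a,b\}, \tag{2.5}$$

$$(g_h,v_h-u_h)\ge0\qquad\forall v_h\in U_h\cap U_{ad}. \tag{2.6}$$

## 3 A-posteriori error estimates

Define the adjoint residual $R_h\in V^*$ and a linear functional $\ell_h$ on $C(\bar\Omega)\times L^2(\Omega)$ by

$$R_h(y)=(y_h-y_d,y)-\langle\mu_h,y\rangle-(p_h,Ay),\qquad \ell_h(y,u)=\langle\mu_h,y\rangle+(g_h,u).$$

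Adding the two definitions gives

$$(z_h-z_d,z)_\alpha=R_h(y)+\ell_h(z)\qquad\text{whenever } z=(y,u),\ y=Su. \tag{3.1}$$

### 3.1 A feasible point

Put $y^h=Su_h$. The pointwise error in the state equation and the violation of the state constraints are

$$\varepsilon_h=\|y^h-y_h\|_\infty,\qquad e_{\rm sc}=\max\big(\|(y_a-y_h)^+\|_\infty,\ \|(y_h-y_b)^+\|_\infty\big).$$

**Lemma 3.1** *Let $\delta=\varepsilon_h+e_{\rm sc}$ and $\sigma=\delta/(\tau+\delta)$. Then $\tilde z:=(1-\sigma)(y^h,u_h)+\sigma\hat z$ belongs to $K$.*

*Proof* Linearity and convexity give $\tilde y=S\tilde u$ and $\tilde u\in U_{ad}$. Both $\tilde y-y_a$ and $y_b-\tilde y$ are at least $-(1-\sigma)\delta+\sigma\tau=0$. □

### 3.2 The residual in the inequality constraints

Define $\eta_{\rm vi}\ge0$ pointwise by

$$\eta_{\rm vi}^2=\begin{cases} g_h\,(u_h-u_a)&\text{if } -p_h/\alpha\le u_a\text{ and }u_h<u_b,\\ g_h\,(u_h-u_b)&\text{if } -p_h/\alpha\ge u_b\text{ and }u_h>u_a,\\ g_h^2/\alpha&\text{otherwise.}\end{cases} \tag{3.2}$$

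This is the function in [14, (3.8)]. Indeed, the third line applies exactly on the set called $\Omega_{0,h}$ there. The first two apply on $\Omega_{a,h}$ and $\Omega_{b,h}$, and at the remaining points, where they give zero.

In the first line $0\le u_h-u_a\le g_h/\alpha$, and in the second $g_h/\alpha\le u_h-u_b\le0$. Therefore

$$0\le\eta_{\rm vi}^2\le g_h^2/\alpha. \tag{3.3}$$

**Lemma 3.2** *Every $z\in K$ satisfies $\ell_h(z_h-z)\le\|\eta_{\rm vi}\|^2+\frac14|z_h-z|^2$.*

*Proof* By (2.5), $\langle\mu_h,y_h-y\rangle=\langle\mu_{a,h},y_a-y\rangle+\langle\mu_{b,h},y-y_b\rangle\le0$. Moreover,

$$g_h(u_h-u)\le\eta_{\rm vi}^2+\tfrac\alpha4(u_h-u)^2\quad\text{a.e.}$$

In the first two lines of (3.2) this follows from the sign of $g_h$ and $u_a\le u\le u_b$. In the third it is Young's inequality. Integration finishes the proof. □

### 3.3 Upper bound for the error

The residuals and weights of [14] are

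$$r_{\rm state}=\|y^h-y_h\|,\qquad r_{\rm adj}=\|R_h\|_{V^*},\qquad r_{\rm control}=\|\eta_{\rm vi}\|,$$

$$W_h=\max\big(\ell_h(\hat z-z_h),0\big),\qquad D_h=|\hat z-z_h|^2,\qquad e_{\rm state}=W_he_{\rm sc}+D_he_{\rm sc}^2 .$$

The estimator is

$$E_h=\big(W_h+\|\mu_h\|_{M(\Omega)}\big)\varepsilon_h+D_h\varepsilon_h^2+r_{\rm state}^2+\alpha^{-1}r_{\rm adj}^2+r_{\rm control}^2+e_{\rm state}. \tag{3.4}$$

Its six terms are those of [14, (3.15)], in the same order. The space $V^*$ is denoted there by $H^{-2}(\Omega)$.

**Theorem 3.3** *Let Assumptions 1 and 2 hold. Let $y_h\in C(\bar\Omega)$, $u_h\in U_{ad}$, $p_h\in L^2(\Omega)$ and $\mu_{a,h},\mu_{b,h}\in M(\Omega)$ satisfy (2.5), as the discrete solution does. Then, with $c_0=\max(4,\,8\tau^{-2},\,2C_0^2)$,*

$$\alpha\|u_h-\bar u\|^2+\|y_h-\bar y\|^2\le c_0E_h, \tag{3.5}$$

$$\|u_h-\bar u\|^2+\|y_h-\bar y\|_\infty^2\le(1+2C_1^2)\,c_0\,\alpha^{-1}E_h+2\varepsilon_h^2. \tag{3.6}$$

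*Proof* Take $\tilde z\in K$ from Lemma 3.1. The law of cosines, (2.2) and (3.1) give

$$\begin{aligned}\tfrac12|z_h-\bar z|^2+\tfrac12|\tilde z-\bar z|^2-\tfrac12|\tilde z-z_h|^2&=(z_h-\bar z,\ \tilde z-\bar z)_\alpha\\ &\le(z_h-z_d,\ \tilde z-\bar z)_\alpha\\ &=R_h(\tilde y-\bar y)+\ell_h(z_h-\bar z)+\ell_h(\tilde z-z_h).\end{aligned}$$

By (2.1) with Young's inequality, and by Lemma 3.2,

$$R_h(\tilde y-\bar y)\le\frac{C_0^2}{2\alpha}r_{\rm adj}^2+\tfrac12|\tilde z-\bar z|^2,\qquad \ell_h(z_h-\bar z)\le r_{\rm control}^2+\tfrac14|z_h-\bar z|^2 .$$

Both squared distances are absorbed on the left. Since $\tilde z-z_h=\sigma(\hat z-z_h)+(1-\sigma)(y^h-y_h,0)$, we are left with

$$\begin{aligned}\tfrac14|z_h-\bar z|^2&\le\frac{C_0^2}{2\alpha}r_{\rm adj}^2+r_{\rm control}^2+\ell_h(\tilde z-z_h)+\tfrac12|\tilde z-z_h|^2\\ &\le\frac{C_0^2}{2\alpha}r_{\rm adj}^2+r_{\rm control}^2+\sigma W_h+\|\mu_h\|_{M(\Omega)}\varepsilon_h+\sigma^2D_h+r_{\rm state}^2 .\end{aligned}$$

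Inserting $\sigma\le(\varepsilon_h+e_{\rm sc})/\tau$ and noting that $4/\tau\le c_0$ yields (3.5). Estimate (3.6) follows from $\|y_h-\bar y\|_\infty\le\varepsilon_h+C_1\|u_h-\bar u\|$. □

This completes the proof of the main result. We now compare (3.6) with the printed form (1.4).

*Remark 3.4* Nothing is lost by the term $2\varepsilon_h^2$. We have

$$\varepsilon_h\le\|y_h-\bar y\|_\infty+C_1\|u_h-\bar u\|, \tag{3.7}$$

so every valid upper bound for the left-hand side of (1.4) also bounds $\varepsilon_h^2$, up to a factor depending on $\Omega$. Hence, on any class of problems and meshes for which (1.4) is true, the right-hand sides of (1.4) and (3.6) are equivalent.

**Corollary 3.5** *In Theorem 3.3, suppose also that $\varepsilon_h\le1$ and $\|\hat u-\bar u\|\ge d>0$. Then the inequality in (1.4) holds with $c=c(\Omega,\tau,d)$. If $\bar y$ touches $y_a$ or $y_b$, one may take $d=\tau/C_1$, so that $c=c(\Omega,\tau)$.*

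*Proof* By the definition of $D_h$ and (3.5),

$$d^2\varepsilon_h^2\le2\|\hat u-u_h\|^2\varepsilon_h^2+2\|u_h-\bar u\|^2\le2(1+c_0)\alpha^{-1}E_h .$$

Insert this into (3.6). If $\bar y$ touches a bound, then $\tau\le\|\hat y-\bar y\|_\infty\le C_1\|\hat u-\bar u\|$. □

### 3.4 Localization

Only standard residual estimates for linear equations are needed here. Let $h_T=\operatorname{diam}T$ and $h_{\min}=\min_Th_T$, and let $[\partial_nw_h]$ denote the jump of the normal derivative. For $w_h\in V_h$ and $f\in L^2(\Omega)$ set

$$\rho_T(w_h,f)^2=h_T^4\|f+\Delta w_h-w_h\|_{L^2(T)}^2+h_T^3\|[\partial_nw_h]\|^2_{L^2(\partial T\setminus\Gamma)},\qquad \rho^2=\sum_{T}\rho_T^2 .$$

**Lemma 3.6** *If (2.3) and (2.4) hold, then $r_{\rm state}\le c\,\rho(y_h,u_h)$ and $r_{\rm adj}\le c\,\rho(p_h,y_h-y_d)$, where $c$ depends on $\Omega$, $l$ and the shape regularity.*

*Proof* For $\phi\in V$ put $\psi=\phi-I_h\phi$, where $I_h$ is Lagrange interpolation onto $V_h$. The interpolation estimate $\|\psi\|_{L^2(T)}+h_T^{1/2}\|\psi\|_{L^2(\partial T)}\le ch_T^2\|\phi\|_{H^2(T)}$, see [3], and integration by parts on each cell give

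$$|(f,\psi)-a(w_h,\psi)|\le c\,\rho(w_h,f)\,\|\phi\|_{H^2(\Omega)} .$$

Since $\psi$ vanishes at the nodes, (2.4) implies $R_h(\phi)=(y_h-y_d,\psi)-a(p_h,\psi)$. This proves the second claim. For the first, take $\phi=S(y^h-y_h)$. Then $\|\phi\|_{H^2(\Omega)}\le C_0r_{\rm state}$, and (2.3) gives $r_{\rm state}^2=a(y^h-y_h,\phi)=(u_h,\psi)-a(y_h,\psi)$. □

For $\varepsilon_h$ we use, as [14] does, the pointwise estimate of Nochetto, Schmidt, Siebert and Veeser [10] for the Galerkin equation (2.3). With a constant of the same kind, it states that $\varepsilon_h\le c\,\eta_\infty$, where

$$\eta_\infty=|\log h_{\min}|^2\max_{T}\Big(h_T^2\|u_h+\Delta y_h-y_h\|_{L^\infty(T)}+h_T\|[\partial_ny_h]\|_{L^\infty(\partial T\setminus\Gamma)}\Big).$$

As usual, the logarithmic factor is understood to be at least one on coarse meshes.

**Theorem 3.7** *Under Assumptions 1 and 2, the discrete solution of Sect. 2.2 satisfies*

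$$\|u_h-\bar u\|^2+\|y_h-\bar y\|_\infty^2\le c\,\alpha^{-1}\Big(\sum_T\eta_T^2+\omega_h\eta_\infty+e_{\rm state}\Big),$$

*where $c$ depends on $\Omega$, $\tau$, $l$ and the shape regularity, and*

$$\eta_T^2=\rho_T(y_h,u_h)^2+\alpha^{-1}\rho_T(p_h,y_h-y_d)^2+\|\eta_{\rm vi}\|_{L^2(T)}^2,$$

$$\omega_h=W_h+\|\mu_h\|_{M(\Omega)}+(D_h+\alpha)\varepsilon_h .$$

*As a function of $(y_h,u_h,p_h,\mu_{a,h},\mu_{b,h})$, the weight $\omega_h$ is bounded on bounded subsets of $C(\bar\Omega)\times L^2(\Omega)^2\times M(\Omega)^2$.*

*Proof* The terms of (3.6) that contain $\varepsilon_h$ sum to at most $c\alpha^{-1}\omega_h\varepsilon_h$, and $\varepsilon_h\le c\eta_\infty$. Lemma 3.6 bounds $r_{\rm state}$ and $r_{\rm adj}$. The last claim follows from the definitions and $\varepsilon_h\le C_1\|u_h\|+\|y_h\|_\infty$. □

This is [14, Theorem 3.18], with the correction carried by the summand $\alpha\varepsilon_h$ of the weight. In computations, $\varepsilon_h$ may be replaced by $\eta_\infty$ in $\omega_h$.

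## 4 Convergence of the error bound

Consider a sequence of discrete solutions, indexed by $k$ in place of $h$. The mesh sizes need not tend to zero. The following conditions are contained in [14, Assumption 4].

**Assumption 3**

(i) $(y_k,u_k)\to(\bar y,\bar u)$ in $C(\bar\Omega)\times L^2(\Omega)$.

(ii) $(p_k,\mu_{a,k},\mu_{b,k})$ is bounded in $W^{1,q}(\Omega)\times M(\Omega)^2$ for some $q$ with $\frac{2n}{n+2}<q<\frac n{n-1}$.

(iii) Every subsequential limit $(\bar p,\bar\mu_a,\bar\mu_b)$, weak in the first component and weak-* in the others, satisfies

$$(\bar p,A\phi)=(\bar y-y_d,\phi)-\langle\bar\mu_a-\bar\mu_b,\phi\rangle\qquad\forall\phi\in V, \tag{4.1}$$

$$(\alpha\bar u+\bar p,\,u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{4.2}$$

The next result is [14, Theorem 4.3], extended to the additional term in (3.6).

**Theorem 4.1** *Under Assumptions 1–3, $E_k+\varepsilon_k^2\to0$.*

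*Proof* By (i), (3.7) and the feasibility of $\bar y$, the quantities $\varepsilon_k$, $r_{\rm state}$ and $e_{\rm sc}$ tend to zero. The weights $W_k$, $D_k$ and $\|\mu_k\|_{M(\Omega)}$ are bounded. It therefore suffices to show that every subsequence has a further subsequence along which $r_{\rm adj}$ and $r_{\rm control}$ tend to zero.

By (ii) we may assume convergence as in (iii). The embedding $W^{1,q}(\Omega)\to L^2(\Omega)$ and the restriction map $M(\Omega)\to V^*$ are compact. Hence $p_k\to\bar p$ in $L^2(\Omega)$, and $R_k$ converges strongly in $V^*$. Its limit is zero by (4.1).

Put $\bar g=\alpha\bar u+\bar p$. After another extraction, $u_k\to\bar u$ and $g_k\to\bar g$ almost everywhere, and the $|g_k|$ have a common majorant in $L^2(\Omega)$. Where $\bar g=0$, inequality (3.3) gives $\eta_{\rm vi}\to0$. Where $\bar g>0$, condition (4.2) gives $-\bar p/\alpha<\bar u=u_a$. At such a point the first line of (3.2) applies for large $k$, and $\eta_{\rm vi}^2=g_k(u_k-u_a)\to0$. The case $\bar g<0$ is symmetric. By (3.3) and dominated convergence, $r_{\rm control}\to0$. □

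## 5 An example

We show that $2\varepsilon_h^2$ cannot be deleted from (3.6), even if the constant may depend on all the data.

**Proposition 5.1** *There are data satisfying Assumptions 1 and 2, and a family of uniform meshes with $h\to0$, for which $E_h=O(h^4)$ while $\|y_h-\bar y\|_\infty^2\ge c\,h^3$ with $c>0$.*

*Proof* Let $\Omega$ be the triangle with vertices $(0,0)$, $(2,0)$ and $(-1,\sqrt3)$, and choose

$$\alpha=1,\quad u_a=1,\quad u_b=2,\quad y_d=S1,\quad y_a=y_d-1,\quad y_b=y_d+1 .$$

The pair $(y_d,1)$ minimizes both terms of $J$ over $K$, so it equals $\bar z$. We also take it as Slater point, with $\tau=1$. Divide $\Omega$ into $N^2$ congruent triangles by lines parallel to its sides, so that $h=2\sqrt3/N$, and let $l=1$. The Galerkin solution operator $S_h$ obeys the standard estimates [3]

$$\|(S-S_h)f\|\le Ch^2\|f\|,\qquad\|(S-S_h)f\|_\infty\le Ch\|f\| .$$

Set $u_h=1$, $y_h=S_h1$, $p_h=S_h(y_h-y_d)$ and $\mu_{a,h}=\mu_{b,h}=0$. Then $\varepsilon_h=O(h)$, while $\|y_h-y_d\|$ and $\|p_h\|_\infty$ are $O(h^2)$. For small $h$ we thus have $y_a<y_h<y_b$ and $g_h>0$. So (2.3)–(2.6) hold, and by convexity $(y_h,u_h)$ is the discrete solution. The quantities $W_h$, $e_{\rm sc}$ and $r_{\rm control}$ vanish. Furthermore,

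$$D_h=r_{\rm state}^2=O(h^4),\qquad r_{\rm adj}\le\|y_h-y_d\|+C\|p_h\|=O(h^2).$$

Hence $E_h=O(h^4)$.

In polar coordinates, $\Omega$ contains the sector $\Sigma=\{0<r<1,\ 0<\theta<2\pi/3\}$. The function

$$v=\tfrac12\big(r^{3/2}-r^2\big)\sin(3\theta/2)$$

belongs to $H_0^1(\Sigma)$ and satisfies $-\Delta v=\frac78\sin(3\theta/2)$ and $v\le\frac12(r-r^2)\le\frac18$. Thus $Av\le1=A\bar y$ in $\Sigma$. The weak maximum principle gives first $\bar y\ge0$ in $\Omega$, and then $\bar y\ge v$ in $\Sigma$.

All three vertices of the cell $N^{-1}\bar\Omega$ lie on $\Gamma$, so $y_h$ vanishes on this cell. The cell contains the point $r=1/N$, $\theta=\pi/3$. For $N\ge4$ we conclude that

$$\|y_h-\bar y\|_\infty\ge\tfrac12\big(N^{-3/2}-N^{-2}\big)\ge\tfrac14N^{-3/2}. \qquad\square$$

## 6 Conclusion

Under a Slater condition, the reliability of the Rösch–Wachsmuth estimator follows from the projection inequality and the law of cosines, applied to the exact solution, the discrete solution and one feasible point. The estimator controls the $L^2$-errors of control and state. To control the maximum norm of the state error in all cases, it must be supplemented by the squared pointwise error in the state equation.

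## References

1. Benedix, O., Vexler, B.: A posteriori error estimation and adaptivity for elliptic optimal control problems with state constraints. Comput. Optim. Appl. **44**, 3–25 (2009)
2. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
3. Ciarlet, P.G.: The Finite Element Method for Elliptic Problems. North-Holland, Amsterdam (1978)
4. Clason, C., Kaltenbacher, B., Wachsmuth, D.: Functional error estimators for the adaptive discretization of inverse problems. arXiv:1507.08077
5. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, London (1985)
6. Günther, A., Hinze, M.: A posteriori error control of a state constrained elliptic control problem. J. Numer. Math. **16**, 307–322 (2008)
7. Hoppe, R.H.W., Kieweg, M.: A posteriori error estimation of finite element approximations of pointwise state constrained distributed control problems. J. Numer. Math. **17**, 219–244 (2009)
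8. Mali, O.: Error estimates for a certain class of elliptic optimal control problems. arXiv:1410.8348
9. Meyer, C.: Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. Control Cybern. **37**, 51–83 (2008)
10. Nochetto, R.H., Schmidt, A., Siebert, K.G., Veeser, A.: Pointwise a posteriori error estimates for monotone semi-linear equations. Numer. Math. **104**, 515–538 (2006)
11. Prager, W., Synge, J.L.: Approximations in elasticity based on the concept of function space. Quart. Appl. Math. **5**, 241–269 (1947)
12. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
13. Rösch, A., Siebert, K.G., Steinig, S.: Reliable a posteriori error estimation for state-constrained optimal control. Comput. Optim. Appl. (2017). doi:10.1007/s10589-017-9908-7
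14. Rösch, A., Wachsmuth, D.: A-posteriori error estimates for optimal control problems with state and control constraints. Numer. Math. **120**, 733–762 (2012)
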